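\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,xspace,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Track}{\textsc{Track}\xspace}
\newcommand{\Full}{\textsc{Track-All}\xspace}
\newcommand{\Light}{\textsc{Track-Summary}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Two-Stage Submodular Maximization in One Pass:\\
The Optimal Ratio $1/2$ and Its Cost in Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-stage submodular maximization we select a summary of $\ell$ elements, from which each of $m$ monotone submodular functions then picks $k$. Mitrovic, Kazemi, Zadimoghaddam and Karbasi gave a single-pass algorithm with ratio $1/(6+\epsilon)$. We give a deterministic single-pass algorithm with the optimal ratio $1/2-\epsilon$. For fixed $m$ and $\epsilon$ it stores $O(\ell\log\ell)$ elements, and the dependence on $m$ is $2^{O(m\log m)}$. We prove that an exponential dependence is necessary: for every $k\ge2$, any constant ratio above $4/9$ requires $2^{\Omega(m)}$ stored elements. The same technique gives ratio $3/10$ with $O(\ell\log\ell)$ stored elements for all $m$.
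\end{abstract}

\section{Introduction}
A summary of a large dataset often has to serve many objectives at once. Each objective uses only a few of its elements, and different objectives prefer different ones. When the data arrives as a stream, we must decide what to keep before we know how these preferences will compete.

For example, consider a news service that reads a day's articles once and keeps a shortlist. Each of its audiences later receives a small digest drawn from that shortlist. An article costs one place on the shortlist and one place in every digest that uses it. Whether it is worth keeping thus depends on many budgets, and on articles that have not yet appeared.

Formally, we are given $m$ monotone submodular functions and seek a set of $\ell$ elements that contains a good set of $k$ elements for each of them. \citet{balkanski} introduced this problem as \textbf{two-stage submodular maximization}. \citet[Theorem 2]{mitrovic} gave a single-pass $1/(6+\epsilon)$-approximation. For a single function the best possible ratio is $1/2$, so it is natural to ask how much of this gap is real.

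\textbf{Our Contributions.} We show that the answer depends on how the memory may grow with $m$.
\begin{itemize}
\item The ratio $1/2-\epsilon$ is achievable for all $k$, $\ell$ and $m$, with memory nearly linear in $\ell$ and independent of the stream length $n$. This is the best ratio that holds for all $k$, for every fixed number of functions.
\item That algorithm uses memory exponential in $m$, and this cannot be avoided. With $2^{o(m)}$ stored elements, no algorithm beats
\[
c_k=\frac12\Big(1-\Big(\frac{k-1}{k+1}\Big)^k\Big)
\]
by a constant. Here $c_2=4/9$, and $c_k$ decreases to $\frac12(1-\eu^{-2})\approx0.432$. So with memory polynomial in $m$, $\ell$ and $\log n$, the two-stage problem is strictly harder than the one-stage problem.
\item With the asymptotic memory and query bounds of \citet{mitrovic}, the ratio $3/10$ is achievable.
\end{itemize}
Table~\ref{tab} lists the bounds. The hidden constants are very large, and we make no claim of practical efficiency.

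\begin{table}[t]
\centering\small
\caption{Single-pass bounds, where $\Lambda=(m/\epsilon)^{O(m/\epsilon^2)}$. All three algorithms are deterministic.}
\label{tab}
\begin{tabular}{llll}
\toprule
& \textbf{Ratio} & \textbf{Stored elements} & \textbf{Queries per element}\\
\midrule
\citet{mitrovic} & $1/(6+\epsilon)$ & $O(\ell\log\ell/\epsilon)$ & $O(km\log\ell/\epsilon)$\\
\Light (Theorem~\ref{thm:main}) & $3/10$ & $O(\ell\log\ell)$ & $O(km\log\ell)$\\
\Full (Theorem~\ref{thm:main}) & $1/2-\epsilon$ & $O(\Lambda\ell\log\ell)$ & $O(\Lambda\log\ell)$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $c_k+\epsilon$ & $2^{\Omega_{k,\epsilon}(m)}$ & unrestricted\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
For the offline two-stage problem, \citet{stan} gave a greedy algorithm with ratio $\frac12(1-\eu^{-2})$. \citet{mitrovic} gave the first streaming and distributed algorithms. Later work treats a regularized objective in streams \citep{yang} and functions that arrive online \citep{nikolaou}. The latter paper still quotes \citet{mitrovic} for the streaming setting.

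For one function under a cardinality constraint, \citet{badanidiyuru} achieve $1/2-\epsilon$ in one pass with $O(k\log k/\epsilon)$ stored elements. \citet[Theorem 1.4]{oneway} show that ratio $1/2+\epsilon$ requires memory $\Omega(\epsilon n/k^3)$ when $k$ is large in terms of $\epsilon$. Their bound applies to our problem by taking $\ell=k$ and identical functions.

Several simultaneous budgets are harder to handle. For a matroid, the optimal ratio with nearly linear memory is $0.3178\ldots$, by the algorithm of \citet{matroid} and the lower bound of \citet{hajiaghayi}. The latter paper also reaches $1/2-\epsilon$ for one knapsack. For $d$ knapsacks, \citet{yu} obtain $1/(1+2d)-\epsilon$. \citet{huang} reach $1/2-\epsilon$ for a matroid by guessing the marginal value of each optimal element, at a cost exponential in the size of the solution.

We use several known ideas. When the capacities are constant, we follow the guessing method of \citet{huang}. Otherwise we use prices given by the gradient of a convex penalty, as in queueing control \citep{neely} and online allocation \citep{agrawal}. The new ingredient is Lemma~\ref{lem:track}, which lets such prices follow an unknown optimal solution using a number of guesses independent of $n$, $k$ and $\ell$. \Light sums gains over the functions, as \citet{mitrovic} do. Its swap rule combines the incremental values of \citet{chekuri} with exponentially weighted thresholds \citep{freedisposal,spaeh}; see also \citet{chan}. We guess the optimum as in \citet{badanidiyuru}. Our lower bound hides good elements among decoys until they have passed, as do those of \citet{huang}, \citet{oneway} and \citet{hajiaghayi}.

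\section{Problem Definition}
Let $f_1,\dots,f_m$ be nonnegative monotone submodular functions on a ground set $\Omega$ of size $n$. We write $f(u\mid A)=f(A\cup\{u\})-f(A)$, $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. In asymptotic bounds, $\log\ell$ stands for $\log(2\ell)$.

\textbf{Problem Statement.} A solution consists of a set $S$ with $|S|\le\ell$ and sets $T_i\subseteq S$ with $|T_i|\le k$. Its value is $\frac1m\sum_i f_i(T_i)$. The best value available from $S$ is
\[
G_m(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\,|T|\le k}f_i(T),
\]
and $\Opt=\max_{|S|\le\ell}G_m(S)$. Without loss of generality, $k\le\ell$, $f_i(\emptyset)=0$ and $\Opt>0$.

The elements arrive once, in arbitrary order, and a discarded element can never be output. As in \citet{mitrovic}, memory is measured by the number of stored elements. Our algorithms query the $f_i$ only on stored elements and the current one, keep a number of auxiliary values independent of $n$, and output the sets $T_i$ along with $S$. The lower bound allows unlimited computation and auxiliary memory, as well as queries on all elements seen so far.

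\section{Streaming Algorithms}
An optimal solution spends its budgets on some schedule as the stream goes by. If we knew the schedule, we could charge for a resource only when we were spending it faster than the optimum. We would then gain about as much as the optimal elements offer us, while using about the same budgets.

We cannot afford to guess the positions in the stream at which the schedule advances, because their number depends on $n$. Instead, we change prices when our own solution has made a guessed amount of progress. We develop this method in a general form and then apply it twice.

\subsection{Tracking a Reference Solution}
Fix $\eta\le1/2$ with $1/\eta$ an integer, and let $\delta=\eta^2$. There are resources $0,1,\dots,d$. Resource $0$ has capacity $\ell$ and the others have capacity $k$. They have weights $v_r>0$ with $\sum_{r=0}^d v_r\le2v_0$.

A \emph{move} is a pair $e=(u,I)$ with $u\in\Omega$ and $I\subseteq[d]$. Its \emph{load} $a(e)$ is the vector with entry $1/\ell$ at $0$, entry $1/k$ at each $r\in I$, and zeros elsewhere. A \emph{state} $X$ is a sequence of moves on distinct elements, in stream order, and $a(X)$ is their total load.

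An application specifies a \emph{gain} $g(e\mid X)\ge0$ for appending $e$ to $X$. We write $g(X)$ for the total gain collected along $X$. It also specifies a \emph{clock} $C$ with $C(\emptyset)=0$ and
\begin{equation}\label{eq:clock}
C(X+e)-C(X)\ge g(e\mid X),\qquad C(X)\le v_0\ \text{ whenever }|X|\le3\ell .
\end{equation}
A \emph{reference} is a state $O$ with $a(O)\le\one$. If $d\ge1$, we also require $I\neq\emptyset$ in each of its moves.

Let $N=(d+1)/\delta+1$ and $\gamma=\eta v_0/N$. The procedure \Track works in at most $N$ phases and follows a \emph{plan}. Every plan contains targets $t_1,\dots,t_N$, which are nonnegative integer multiples of $\gamma$ with sum at most $v_0$. The rest of the plan depends on the capacities.

\emph{Large capacities.} If every capacity is at least $1/\delta$, the plan also contains vectors $z_1\le\dots\le z_N$ in $\{0,\delta,2\delta,\dots,1\}^{d+1}$, and we run Algorithm~\ref{alg}.

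\emph{Small capacities.} Otherwise, the plan contains sets $I_1,\dots,I_s\subseteq[d]$, where $s\le\min\{N,\ell\}$ and each $r\in[d]$ lies in at most $k$ of them. Phase $j\le s$ waits for the first element $u$ with $g((u,I_j)\mid X)\ge t_j$, makes this move, and ends.

\begin{algorithm}[t]
\caption{\Track, for large capacities}\label{alg}
\begin{algorithmic}[1]
\STATE $X\gets\emptyset$
\FOR{$j=1,\dots,N$}
\STATE $C_{\rm start}\gets C(X)$
\WHILE{$C(X)-C_{\rm start}<t_j$}
\STATE If the stream has ended or $|X|=3\ell$, return $X$. Otherwise read the next element $u$.
\STATE $\pi_r(X)\gets(v_r/\eta)\,(a_r(X)-z_{j,r}+\delta)^+$ for $0\le r\le d$
\STATE Choose $e=(u,I)$ maximizing the profit $g(e\mid X)-\pi(X)\cdot a(e)$, with a fixed rule for ties.
\STATE If the profit is positive, append $e$ to $X$.
\ENDWHILE
\ENDFOR
\STATE \textbf{Return:} $X$
\end{algorithmic}
\end{algorithm}

There are $\binom{N+N/\eta}{N}$ choices of targets. In both cases, the rest of the plan is described by one of at most $\binom{N+1/\delta}{1/\delta}$ choices per resource. The number of plans is therefore at most
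\begin{equation}\label{eq:count}
\big(\eu(1+1/\eta)\big)^N\big(\eu(d+3)\big)^{(d+1)/\delta}
=\big((d+2)/\eta\big)^{O((d+1)/\eta^2)}.
\end{equation}
We measure overspending by the convex, nondecreasing function
\[
\Phi(x)=\sum_{r=0}^d\frac{v_r}{2\eta}\,(x_r^+)^2 .
\]

\begin{lemma}\label{lem:track}
For every reference $O$ there is a plan whose output $X$ has the following property. There are prefixes $X_1,\dots,X_N$ of $X$, states $Y_j$ extending $X_j$, and for each $o\in O$ a prefix $Z_o$ of some $Y_j$, whose elements all arrive before that of $o$, such that
\begin{align}
\sum_{j=1}^N\big(C(Y_j)-C(X_j)\big)&\le\eta v_0,\label{eq:ghost}\\
\sum_{o\in O}g(o\mid Z_o)&\le g(X)-\Phi(a(X)-\one)+7\eta v_0.\label{eq:track}
\end{align}
\end{lemma}

\begin{proof}
\emph{Small capacities.} Write $O=(o_1,\dots,o_s)$. If $d=0$, then $s\le\ell<1/\delta$. If $d\ge1$, then $s\le dk<d/\delta$. So $s\le N$. Let $I_j$ be the set used by $o_j$.

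Inductively, phase $j$ starts before the element of $o_j$ is read. Let $Z_{o_j}$ be the state at its start, and let $t_j$ be $g(o_j\mid Z_{o_j})$ rounded down to a multiple of $\gamma$. Since $o_j$ itself qualifies, the phase ends no later than its arrival. The unused targets are zero.

We get $a(X)=a(O)\le\one$ and $\sum_jt_j\le g(X)\le v_0$, so the plan is valid. Also $\sum_og(o\mid Z_o)\le g(X)+N\gamma$. Take $X_j=Y_j=X$ for all $j$.

\emph{Large capacities.} Every move now has load at most $\delta$ in each coordinate. No sequence of profitable moves reaches length $3\ell$. Indeed, each move after the first $2\ell$ gains more than $v_0/(\eta\ell)$, and $\ell$ such moves would contradict \eqref{eq:clock}. So we may ignore the size test.

Cut $O$ into consecutive groups. A group ends at the end of $O$, or with the first move that changes the cumulative load of $O$ rounded down coordinatewise to multiples of $\delta$. The rounded load changes at most $(d+1)/\delta$ times. After adding empty groups, we have groups $O_1,\dots,O_N$. Let $y_j$ be the load of the first $j$ groups, and let $z_j$ be $y_{j-1}$ rounded down. Then
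\begin{equation}\label{eq:grid}
z_j\le y_{j-1}\le y_j\le z_j+2\delta\one .
\end{equation}
Let $\tau_j$ be the last arrival time in the first $j$ groups, or $0$ if there is none.

We choose the targets inductively, starting from $X_0=\emptyset$. Suppose phase $j-1$ ends in state $X_{j-1}$ by time $\tau_{j-1}$. Consider a \emph{trial run} that continues from that point with the prices of phase $j$ through time $\tau_j$, ignoring the clock. Let $Y_j$ be its final state. The trial sees every $o\in O_j$, and we let $Z_o$ be its state just before that arrival.

Let $t_j$ be $C(Y_j)-C(X_{j-1})$ rounded down to a multiple of $\gamma$. With this target, the real phase $j$ agrees with the trial until it stops. It stops by time $\tau_j$, in a prefix $X_j$ of $Y_j$ with $C(Y_j)-C(X_j)<\gamma$. This continues the induction and proves \eqref{eq:ghost}. The output is $X=X_N$, and $\sum_jt_j\le C(X)\le v_0$.

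To prove \eqref{eq:track}, define $H_j(Z)=g(Z)-\Phi(a(Z)-y_j)$. Suppose trial $j$ appends $e$ to $Z$. By convexity, $a(e)\le\delta\one$ and $z_j\le y_{j-1}$,
\[
\Phi(a(Z)+a(e)-y_{j-1})-\Phi(a(Z)-y_{j-1})
\le\nabla\Phi(a(Z)+a(e)-y_{j-1})\cdot a(e)\le\pi(Z)\cdot a(e).
\]
So $H_{j-1}$ never decreases during the trial, and at each arrival it grows by at least the profit of every available move. Hence
\begin{equation}\label{eq:profit}
H_{j-1}(Y_j)\ge H_{j-1}(X_{j-1})+\sum_{o\in O_j}\big(g(o\mid Z_o)-\pi(Z_o)\cdot a(o)\big).
\end{equation}
From $a(Z_o)\le a(Y_j)$ and \eqref{eq:grid} we get $\pi(Z_o)\le\nabla\Phi(a(Y_j)-y_j)+3\eta v$, where $v=(v_0,\dots,v_d)$. The loads in $O_j$ sum to $y_j-y_{j-1}$, so convexity gives
\[
\sum_{o\in O_j}\pi(Z_o)\cdot a(o)\le\Phi(a(Y_j)-y_{j-1})-\Phi(a(Y_j)-y_j)+3\eta\,v\cdot(y_j-y_{j-1}).
\]
The difference of the two $\Phi$ terms equals $H_j(Y_j)-H_{j-1}(Y_j)$. Moreover, $H_j(X_j)\ge H_j(Y_j)-\gamma$, because $a(X_j)\le a(Y_j)$ and $g(Y_j)-g(X_j)\le C(Y_j)-C(X_j)$. Thus \eqref{eq:profit} yields
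\[
H_j(X_j)\ge H_{j-1}(X_{j-1})+\sum_{o\in O_j}g(o\mid Z_o)-3\eta\,v\cdot(y_j-y_{j-1})-\gamma .
\]
Sum over $j$, using $H_0(X_0)=0$. Since $y_N\le\one$, the errors total at most $6\eta v_0+\eta v_0$, and $H_N(X)\le g(X)-\Phi(a(X)-\one)$.
\end{proof}

The output of \Track may exceed the capacities. We repair it by trimming. The \emph{incremental value} of an element of a set is its marginal value with respect to the elements of that set that arrived earlier.

\begin{lemma}\label{lem:trim}
Let $h_1,\dots,h_m$ be monotone submodular with $h_i(\emptyset)=0$, and let $T_i\subseteq S$ have arbitrary sizes. Put $V=\sum_ih_i(T_i)$, $q_0=(|S|/\ell-1)^+$ and $q_i=(|T_i|/k-1)^+$. We can compute a feasible solution $(S',\{T_i'\})$ with
\[
\sum_ih_i(T_i')\ge V-q_0V-\sum_{i=1}^mq_ih_i(T_i).
\]
\end{lemma}
\begin{proof}
Weight each element of $T_i$ by its incremental value under $h_i$. These weights sum to $h_i(T_i)$, and by submodularity every subset is worth at least its weight. Keep the $k$ heaviest elements of each $T_i$, losing weight at most $q_ih_i(T_i)$. Then keep the $\ell$ elements of $S$ with the largest total remaining weight, losing at most $q_0V$.
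\end{proof}

The penalty in \eqref{eq:track} pays for this loss. For $q\ge0$ and $\kappa>0$, the inequality $\kappa q_r\le q_r^2/(2\eta)+\kappa^2\eta/2$ gives
\begin{equation}\label{eq:pay}
\kappa\,v\cdot q\le\Phi(q)+\kappa^2\eta v_0 .
\end{equation}

\subsection{Knowing OPT: Tracking All Budgets}
Suppose we know a number $\Gamma\ge\Opt$. \Full uses $d=m$. It tries every choice of positive integer multiples $v_1,\dots,v_m$ of $\Gamma/m$ with $v_0:=\sum_{i=1}^mv_i\le2\Gamma$. There are $\binom{2m}{m}\le4^m$ choices. For each, it works with the monotone submodular functions $h_i=\min\{f_i/m,v_i\}$.

The move $(u,I)$ adds $u$ to $S$ and to $T_i$ for all $i\in I$. We identify it with the set $\{u\}\times I$, and a state with the union of its moves. Define
\[
F(X)=\sum_{i=1}^mh_i(\{u:(u,i)\in X\}),\qquad X\subseteq\Omega\times[m].
\]
This function is monotone submodular and at most $v_0$. Take $g(e\mid X)=F(X\cup e)-F(X)$ and $C=F$, so \eqref{eq:clock} holds. Profit is additive over $i\in I$, apart from the price of resource $0$. Hence the best move is found with $m$ queries.

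\Full runs \Track in parallel for all weights and plans. It trims each output by Lemma~\ref{lem:trim} and returns the best result.

\begin{theorem}\label{thm:full}
Suppose $\Gamma\ge\Opt$ and the elements read contain a feasible solution of value $W$. Then \Full returns a solution of value $\Alg\ge W/2-12\eta\Gamma$.
\end{theorem}
\begin{proof}
Let $\{T_i^*\}$ be that solution. Let $v_i$ be the smallest multiple of $\Gamma/m$ strictly above $f_i(T_i^*)/m$. Then $v_0\le W+\Gamma\le2\Gamma$, so this choice is tried. Let $O$ consist of the moves $(u,\{i:u\in T_i^*\})$ for $u\in\bigcup_iT_i^*$. It is a reference, and $F(O)=W$.

Take the plan from Lemma~\ref{lem:track}, and put $B=X\cup\bigcup_jY_j$. Since $X_j\subseteq X$, submodularity and \eqref{eq:ghost} give $F(B)\le F(X)+\eta v_0$. Every $Z_o$ lies in $B$. With $q=(a(X)-\one)^+$, we obtain
\begin{align*}
W&\overset{(a)}{\le}F(B)+\sum_{o\in O}g(o\mid Z_o)
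\overset{(b)}{\le}2F(X)-\Phi(q)+8\eta v_0\\
&\overset{(c)}{\le}2\Alg+2\,v\cdot q-\Phi(q)+8\eta v_0
\overset{(d)}{\le}2\Alg+12\eta v_0 .
\end{align*}
Here $(a)$ uses monotonicity and submodularity, and $(b)$ is \eqref{eq:track} with $g(X)=F(X)$. Step $(c)$ is Lemma~\ref{lem:trim} with $h_i\le v_i$ and $h_i\le f_i/m$. Step $(d)$ is \eqref{eq:pay} with $\kappa=2$. Finally, $v_0\le2\Gamma$.
\end{proof}

\subsection{Knowing OPT: Tracking Only the Summary}
\Light uses $d=0$, so the number of plans does not depend on $m$. A move is now just an element, and each function enforces its own budget by swapping. Assume $k\ge2$, and set $\beta=1.3$ and $\kappa=\beta+2$.

Each $T_i$ has exactly $k$ entries, which are initially dummies with no effect on $f_i$. Let $\nu_1\ge\dots\ge\nu_k$ be their current incremental values under $f_i$. Let $L_i$ be $T_i$ without an entry of value $\nu_k$, with a fixed rule for ties. Define the threshold
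\[
\theta_i=\sum_{j=1}^k\psi_j\nu_j,\qquad\psi_j=\frac\beta k\Big(1+\frac1k\Big)^{j-1}.
\]
For an arriving element $u$, put $w_i=f_i(u\mid L_i)$ and $g_i(u\mid X)=(w_i-\theta_i)^+$. The move adds $u$ to $S$. For every $i$ with $w_i>\theta_i$, it also \emph{inserts} $u$: it sets $T_i\gets L_i\cup\{u\}$ and increases a counter $C_i$, initially zero, by $w_i$.

We write $T_i(X)$, $\theta_i(X)$ and $C_i(X)$ for the values in state $X$, and $g_i(X)$ for the total gain of function $i$. Take
\[
g=\frac1m\sum_ig_i,\qquad C=\frac1m\sum_iC_i,\qquad v_0=10\Gamma .
\]
\Light runs \Track for all plans, trims each output, and returns the best result.

\begin{theorem}\label{thm:light}
Suppose $k\ge2$, $\Gamma\ge\Opt$, and the elements read contain a feasible solution of value $W$. Then \Light returns a solution of value $\Alg\ge(W-220\eta\Gamma)/3.3$.
\end{theorem}
\begin{proof}
We first analyze the swap rule for one function.

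\begin{lemma}\label{lem:swap}
An insertion increases $\theta_i$ by an amount between $0$ and $(\beta+1)w_i/k$. For every state $X$ and every prefix $P$ of $X$,
\begin{equation}\label{eq:swap}
\kappa f_i(T_i(X))\ge g_i(X)+f_i(T_i(P))+C_i(X)-C_i(P)+\theta_i(P)+(k-1)\theta_i(X).
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $i$. Put $A=(1+1/k)^k$ and $\mu=\beta(A-1)-1$. We have
\begin{equation}\label{eq:mu}
\mu(1+\beta/k)\ge1 .
\end{equation}
For $k=2,\dots,6$ the left side exceeds $1.03$, $1.12$, $1.15$, $1.17$ and $1.18$, respectively. For $k\ge7$ we have $A>2.54$, so $\mu>1$.

Consider an insertion, and let $\lambda=f(T)-f(L)\ge0$. The value of $T$ changes by $\Delta f=w-\lambda$. By submodularity, no incremental value in $L$ decreases, and together they increase by $\nu_k-\lambda$. Since $\sum_j\psi_j=1+\mu$,
\begin{equation}\label{eq:order}
w>\theta\ge(1+\mu)\nu_k\ge(1+\mu)\lambda .
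\end{equation}
The new entry has incremental value $w\ge\nu_k$, so $\Delta\theta\ge0$.

The $\psi_j$ increase with $j$. By the rearrangement inequality, $\theta$ is thus the minimum over all ways of matching the coefficients to the entries. Match $\psi_1$ to the new entry, and $\psi_{j+1}$ to the entry that had value $\nu_j$, for $j<k$. Writing $\psi_{k+1}=\beta A/k$, the new threshold is at most
\[
\psi_1w+(1+1/k)\theta-\psi_{k+1}\nu_k+\psi_{k+1}(\nu_k-\lambda).
\]
That is,
\begin{equation}\label{eq:step}
k\Delta\theta\le\beta w+\theta-\beta A\lambda .
\end{equation}
This proves the first claim. Since $\beta A=\beta+1+\mu\ge\beta+1$, it also gives
\begin{equation}\label{eq:early}
\kappa\Delta f\ge(w-\theta)+\Delta f+k\Delta\theta .
\end{equation}
Next, \eqref{eq:order} and \eqref{eq:mu} imply
\[
\frac{\beta w+\theta}{k}+\Big(1-\frac1k\Big)\beta A\lambda
\ge\Big(\beta+1+\mu\Big(1+\frac\beta k\Big)\Big)\lambda\ge\kappa\lambda .
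\]
Multiplying \eqref{eq:step} by $1-1/k$ therefore gives $(k-1)\Delta\theta\le\beta w+\theta-\kappa\lambda$. Equivalently,
\begin{equation}\label{eq:late}
\kappa\Delta f\ge(w-\theta)+w+(k-1)\Delta\theta .
\end{equation}
Sum \eqref{eq:early} over the insertions in $P$ and \eqref{eq:late} over the later ones to obtain \eqref{eq:swap}.
\end{proof}

We can now check \eqref{eq:clock}. Its first part holds because $\theta_i\ge0$. For the second, let $V(X)=\frac1m\sum_if_i(T_i(X))$. If $|X|\le3\ell$, splitting $S$ into three parts shows that $V(X)\le3\Opt$. Then \eqref{eq:swap} with $P=\emptyset$ gives $C(X)\le\kappa V(X)\le v_0$.

Let $\{T_i^*\}$ have value $W$, and apply Lemma~\ref{lem:track} to $O=\bigcup_iT_i^*$. For each $o\in O$, fix $j$ such that $Z_o$ is a prefix of $Y_j$. Let $P_o$ be the shorter of $Z_o$ and $X_j$. It is a prefix of $X$.

Fix $i$, and put $D_i=\sum_j(C_i(Y_j)-C_i(X_j))$. Let $P$ be the shortest $P_o$ with $o\in T_i^*$, or $P=\emptyset$ if $T_i^*$ is empty. By the first claim of Lemma~\ref{lem:swap}, $\theta_i(Z_o)\le\theta_i(P_o)+(\beta+1)D_i/k$. Therefore
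\[
\sum_{o\in T_i^*}\theta_i(Z_o)\le\theta_i(P)+(k-1)\theta_i(X)+(\beta+1)D_i .
\]
Build a set $B$, starting from $T_i(P)$. First add, in order, the elements inserted into $T_i$ along $X$ after $P$. Then, for each $j$ such that $P$ is a prefix of $X_j$, add those inserted along $Y_j$ after $X_j$. Whenever we add an element, the set $L_i$ against which it was measured is already in $B$. Hence
\[
f_i(B)\le f_i(T_i(P))+C_i(X)-C_i(P)+D_i .
\]
For $o\in T_i^*$ we have $T_i(Z_o)\subseteq B$, so $f_i(o\mid B)\le\theta_i(Z_o)+g_i(o\mid Z_o)$. The last two displays and \eqref{eq:swap} now give
\[
f_i(T_i^*)\le f_i(B)+\sum_{o\in T_i^*}f_i(o\mid B)
\le\kappa f_i(T_i(X))-g_i(X)+\kappa D_i+\sum_{o\in O}g_i(o\mid Z_o).
\]
Average over $i$, and apply \eqref{eq:ghost} and \eqref{eq:track}. With $q=(|X|/\ell-1)^+$,
\[
W\le\kappa V(X)-\Phi(q)+(\kappa+7)\eta v_0 .
\]
Lemma~\ref{lem:trim} with $h_i=f_i/m$ gives $V(X)\le\Alg+v_0q$. By \eqref{eq:pay},
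\[
W\le\kappa\Alg+(\kappa^2+\kappa+7)\eta v_0\le\kappa\Alg+220\eta\Gamma .\qedhere
\]
\end{proof}

\subsection{Guessing OPT}
Let $\Delta_t$ be the largest value of $\frac1m\sum_if_i(\{u\})$ among the first $t$ elements. Before processing element $t$, we update $\Delta_t$ and keep one copy of the algorithm for each power of two
\[
\Gamma\in[\Delta_t,\ \ell\Delta_t/\eta].
\]
A copy starts from scratch when its $\Gamma$ enters this interval, and it is deleted when $\Gamma$ leaves. At the end we return the best solution among the remaining copies.

\begin{theorem}\label{thm:main}
For all $k$, $\ell$ and $m$, there are deterministic single-pass algorithms with the following guarantees.
\begin{itemize}
\item For every $\epsilon\in(0,1/2)$, value at least $(1/2-\epsilon)\Opt$, with $O(\Lambda\ell\log\ell)$ stored elements and $O(\Lambda\log\ell)$ queries per element, where $\Lambda=(m/\epsilon)^{O(m/\epsilon^2)}$.
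\item Value at least $\frac3{10}\Opt$, with $O(\ell\log\ell)$ stored elements and $O(km\log\ell)$ queries per element.
\end{itemize}
\end{theorem}
\begin{proof}
By submodularity, $\Delta_n\le\Opt\le\ell\Delta_n$. So the copy with $\Gamma\in[\Opt,2\Opt)$ is started at some point and is never deleted. Every element that it misses has $\frac1m\sum_if_i(\{u\})<\eta\Gamma/\ell$. Removing these elements from an optimal solution leaves value $W\ge\Opt-\eta\Gamma$.

For the first claim, use \Full with $1/\eta=\lceil25/\epsilon\rceil$. Theorem~\ref{thm:full} gives $\Alg\ge(1/2-25\eta)\Opt$.

For the second claim with $k\ge2$, use \Light with $\eta=10^{-5}$. Theorem~\ref{thm:light} gives $\Alg\ge(1-442\eta)\Opt/3.3\ge\frac3{10}\Opt$. For $k=1$, the function $G_m$ is monotone submodular and the algorithm of \citet{badanidiyuru} applies.

At any time there are $O(\log(\ell/\eta))$ copies. The number of runs of \Track in a copy is bounded by \eqref{eq:count}, times $4^m$ for \Full. Each run stores at most $3\ell$ elements. It makes $O(m)$ queries per element in \Full and $O(km)$ in \Light.
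\end{proof}

\section{Memory Lower Bound}
We now show that the exponential dependence on $m$ is necessary. In the hard instances, each function is fully served by a hidden bundle of $k$ elements. An algorithm with small memory cannot keep two elements of the same bundle. It also cannot predict when a function will stop receiving useful elements. Its summary therefore offers too many elements to some functions and too few to others.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and $\epsilon\in(0,1/2)$ there are $\ell$ and $c>0$ such that the following holds for all large $m$. Suppose a randomized single-pass algorithm guarantees
\[
\E[G_m(S)]\ge(c_k+\epsilon)\Opt
\]
on all instances with these parameters. Then it stores at least $2^{cm}$ elements on some instance with coverage functions and $n=2^{O(m)}$.
\end{theorem}
\begin{proof}
Put $\eta=\epsilon/6$. We choose $p>0$ below, depending only on $k$ and $\eta$, and set
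\[
R=\lceil1/(p\eta)\rceil,\qquad\ell=kR,\qquad K=\big\lfloor\exp(\eta^2m/(k\ell))\big\rfloor .
\]

\emph{The stream.} There are $R$ rounds. Round $j$ has one \emph{bundle} $\{(j,s,r):r\in[k]\}$ for each string $s\in[K]^k$. An independent uniform string $\sigma_j$ names the \emph{hidden} bundle of the round. The round consists of blocks $r=1,\dots,k$. Block $r$ lists, in lexicographic order, the elements $(j,s,r)$ for which $s$ agrees with $\sigma_j$ in the first $r-1$ positions. Thus $n\le\ell K^k$, and every hidden bundle arrives in full.

\emph{The functions.} Each function $i$ independently draws a uniform starting round $b_i\in[R]$, and \emph{marks} each bundle independently with probability $p$. It is \emph{active} from round $b_i$ up to and including the first round $j\ge b_i$ whose hidden bundle it marks. If there is no such round, it stays active to the end. Let $\mathcal B_i$ be the set of bundles that it marks in its active rounds, and define
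\[
f_i(T)=1-\prod_{B\in\mathcal B_i}\Big(1-\frac{|T\cap B|}{k}\Big).
\]
If we draw one uniform element from each bundle in $\mathcal B_i$, this is the probability that $T$ contains a drawn element. So $f_i$ is a coverage function.

The union of the hidden bundles has size $\ell$. It gives value $1$ to every function that marks a hidden bundle in some round $j\ge b_i$. Hence
\begin{equation}\label{eq:opt}
\E[\Opt]\ge1-\frac1R\sum_{t=1}^R(1-p)^t\ge1-\frac1{pR}\ge1-\eta .
\end{equation}
Call a set \emph{scattered} if it avoids the hidden bundles and has at most one element in each other bundle.

\begin{lemma}\label{lem:scatter}
If an algorithm stores at most $M$ elements, its output is scattered with probability at least $1-\ell M/K$.
\end{lemma}
\begin{proof}
Whether a function is active in round $j$ is determined by its own draws and by $\sigma_1,\dots,\sigma_{j-1}$. So everything the algorithm can see through block $r$ of round $j$ is independent of the symbol $\sigma_{j,r}$. With probability at most $M/K$, it holds an element $(j,s,r)$ with $s_r=\sigma_{j,r}$ at the end of that block.

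Suppose this happens in none of the $\ell$ blocks. Then for every output element $(j,s,r)$, the strings $s$ and $\sigma_j$ first differ at position $r$. So $s\ne\sigma_j$, and $r$ is determined by the bundle.
\end{proof}

\begin{lemma}\label{lem:value}
If $p$ is small enough in terms of $k$ and $\eta$, and $m$ is large, then with probability at least $1-\eta$ every scattered set $S$ with $|S|\le\ell$ has $G_m(S)\le c_k+2\eta$.
\end{lemma}
\begin{proof}
Condition on $\sigma_1,\dots,\sigma_R$, and fix such a set $S$. If $x$ of its elements lie in bundles of $\mathcal B_i$, then the best $k$ of them have value
\[
\varphi(x)=1-(1-1/k)^{\min\{x,k\}},
\]
where $0^0=1$. The function $\varphi$ is nondecreasing and concave on the nonnegative integers. So is $h(x)=\E[\varphi(\mathrm{Bin}(x,p))]$, because $h(x+1)-h(x)=p\,\E[\varphi(J+1)-\varphi(J)]$ with $J\sim\mathrm{Bin}(x,p)$. Extend $h$ by linear interpolation.

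Function $i$ is active in the rounds $[b_i,b_i+D-1]\cap[R]$, where $D$ is geometric on $\{1,2,\dots\}$ with parameter $p$. (Use fresh coins after round $R$.) The variable $D$ is independent of $b_i$ and of the marks on bundles that are not hidden.

Let $x(b,D)$ count the elements of $S$ in rounds $b,\dots,b+D-1$. Each round lies in at most $D$ such windows, so $\sum_{b=1}^Rx(b,D)\le D\ell=DkR$. By Jensen's inequality, the expected value of $S$ to function $i$ is
\[
\E_D\Big[\frac1R\sum_{b=1}^Rh(x(b,D))\Big]\le\E_D[h(kD)]=\E[\varphi(Z)],
\qquad Z\sim\mathrm{Bin}(kD,p).
\]
For $t\in[0,1]$ and $y=(1-p+pt)^k$,
\[
\E[t^Z]=\frac{py}{1-(1-p)y}\ \longrightarrow\ \frac1{1+k(1-t)}\qquad\text{as }p\to0 .
\]
The limit is the generating function of the law with $\Pr[Z\ge a]=(k/(k+1))^a$. Consequently
\[
\E[\varphi(Z)]\ \longrightarrow\ \sum_{a=1}^k\frac1k\Big(1-\frac1k\Big)^{a-1}\Big(\frac k{k+1}\Big)^a
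=\frac1{k+1}\sum_{a=0}^{k-1}\Big(\frac{k-1}{k+1}\Big)^a=c_k .
\]
Fix $p$ so that $\E[\varphi(Z)]\le c_k+\eta$. The law of $Z$ depends only on $k$ and $p$, so this choice does not involve $R$, $m$ or $S$.

Given the hidden strings, the $m$ functions are independent and take values in $[0,1]$. Hoeffding's inequality gives $\Pr[G_m(S)>c_k+2\eta]\le\exp(-2\eta^2m)$. There are at most $(n+1)^\ell\le(2\ell)^\ell\exp(\eta^2m)$ sets $S$. Since $\ell$ is fixed, a union bound proves the lemma for large $m$.
\end{proof}

Suppose the algorithm stores at most $\eta K/\ell$ elements. Since $G_m\le1$, Lemmas~\ref{lem:scatter} and~\ref{lem:value} bound its expected value on the random instance by $c_k+4\eta$. Its guarantee and \eqref{eq:opt} give at least $(c_k+6\eta)(1-\eta)\ge c_k+5\eta$, a contradiction. Finally, $\eta K/\ell=2^{\Omega(m)}$.
\end{proof}

\section{Conclusion}
For every fixed number of functions, the optimal single-pass ratio for two-stage submodular maximization is $1/2$, and memory nearly linear in $\ell$ suffices to approach it. For fixed $k\ge2$ and small fixed $\epsilon$, the necessary dependence on $m$ lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. We have not determined the best ratio when the memory is polynomial in $m$ and $\ell$. Our results place it between $3/10$ and $c_k$.

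\end{document}
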